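\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vect}{vec}
\newcommand{\mR}{\mathbb R}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Lehner's lower bounds via a one-step recursion -- indefinite and asymmetric scenarios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stojnic \cite{Sto} showed that, for fixed symmetric and possibly indefinite coefficients, Lehner's formula is an asymptotic lower bound on the expected largest eigenvalue of a real Kronecker--Gaussian matrix. He obtained analogous lower bounds in three asymmetric scenarios: centered, deformed centered, and (for square Gaussian factors) non-centered.

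We give a short proof of all four bounds. We maximize a Gaussian quadratic form over the orthonormal frames that have a prescribed overlap with a given frame. This problem contains a copy of itself in a smaller dimension, so its expected value satisfies a scalar linear recursive inequality. A geometric series and the minimax theorem then give Lehner's formula. The proof uses no Gaussian comparison, replicas, moment computations, resolvents or free probability. In the symmetric scenario, with $k\times k$ coefficients, $n\times n$ Gaussian factors and $n\ge 4k$, the same recursion gives the lower bound with an explicit error of order $\sqrt{k/n}$.
\end{abstract}

\noindent{\bf Index Terms: Lehner's formula; Kronecker--Gaussian matrices; Spectral edges; Rotation invariance.}

\section{Introduction}

By strong asymptotic freeness \cite{HT,Sch}, the extreme eigenvalues of a sum of Kronecker products of fixed matrices and large Gaussian matrices converge to the spectral edges of a free operator. Lehner \cite{Leh} expressed these edges as finite-dimensional optimization problems. Intrinsic freeness \cite{BBvH,BCSvH} has since made his formula a practical tool for many Gaussian models.

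The resulting statement involves only ordinary matrices, and several recent papers \cite{CY,Sto0,Sto} seek direct proofs of it. The main result of \cite{Sto} is the lower bound on the top edge for arbitrary symmetric coefficients, together with its asymmetric analogues. We show that this direction follows, in about a page, from rotation invariance, the law of large numbers and the minimax theorem.

\section{Preliminaries and contextualization}

\subsection{Mathematical setup}

All matrices are real. The matrices $G_1,\dots,G_l$ are independent and have independent standard normal entries. Except in Corollary~\ref{cor:finite}, the coefficients and their number $l$ stay fixed as $n\to\infty$.

In the symmetric scenario, $G_i\in\mR^{n\times n}$, the coefficients $A_0,\dots,A_l\in\mR^{k\times k}$ are symmetric, and
\begin{equation}\label{eq:H}
H=A_0\otimes I+\frac1{\sqrt n}\sum_{i=1}^l A_i\otimes\frac{G_i+G_i^T}{\sqrt2}.
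\end{equation}
Lehner's edges, denoted by $\rho_n$ and $\rho_1$ in \cite{Sto}, are
\[
\rho_+=\inf_{Z\succ0}\lmax\Big(A_0+Z+\sum_{i=1}^lA_iZ^{-1}A_i\Big),\qquad
\rho_-=\sup_{Z\prec0}\lmin\Big(A_0+Z+\sum_{i=1}^lA_iZ^{-1}A_i\Big).
\]
The main statement to be proved is
\begin{equation}\label{eq:goal}
\liminf_{n\to\infty}\mE\lmax(H)\ge\rho_+,\qquad \limsup_{n\to\infty}\mE\lmin(H)\le\rho_-.
\end{equation}

Sums over $i$ run from $1$ to $l$. We write $\langle X,Y\rangle=\tr(X^TY)$, $\|W\|_*=\tr\sqrt{W^TW}$, and $\|W\|$ for the largest singular value. The sets of frames and of density matrices are
\[
\cV_{n,k}=\{X\in\mR^{n\times k}:X^TX=I\},\qquad \cD_k=\{S\in\mR^{k\times k}:S\succeq0,\ \tr S=1\}.
\]
For $S,T\succeq0$ put $f(S,T)=\tr\sqrt{S^{1/2}TS^{1/2}}$, which \cite{Sto} writes as $\tr\sqrt{TS}$. Then
\begin{equation}\label{eq:amgm}
\inf_{Z\succ0}\big(\tr(SZ)+\tr(TZ^{-1})\big)\le 2f(S,T).
\end{equation}
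Indeed, if $S,T\succ0$, the choice $Z=S^{-1/2}(S^{1/2}TS^{1/2})^{1/2}S^{-1/2}$ makes both traces equal to $f(S,T)$. In general, add $\epsilon I$ to $S$ and $T$, which can only increase the left side, and let $\epsilon\to0$. Recall also that $Z\mapsto\tr(TZ^{-1})$ is convex on $\{Z\succ0\}$ when $T\succeq0$.

We quote two standard results. The proof of \eqref{eq:goal} uses only the first.
\begin{itemize}
\item \emph{Minimax theorem} \cite{Sion}. Let $S$ range over a compact convex set and $Z$ over a convex set, both finite-dimensional. If $g(S,Z)$ is continuous, affine in $S$ and convex in $Z$, then $\sup_S\inf_Zg=\inf_Z\max_Sg$.
\item \emph{Gaussian Poincar\'e inequality} \cite[Section 3.7]{BLM}. An $L$-Lipschitz function of a standard normal vector has variance at most $L^2$.
\end{itemize}

\subsection{Relevant prior work}

\noindent\underline{\emph{Free probability:}}
Equality in \eqref{eq:goal} is known from \cite{HT,Sch,Leh}, and two-sided finite-dimensional estimates are in \cite{BCSvH}. The shortest earlier route to \eqref{eq:goal} that we know has three steps. One proves convergence of all moments to those of a free operator \cite{Voi}. One uses faithfulness of the trace to reach the edge of that operator. One then proves that this edge is at least $\rho_+$, either on Fock space \cite{Leh} or by deriving and analytically continuing the equation for the matrix Cauchy transform (compare \cite[Section 5]{PvH}). The proof below needs none of these steps. Singular values of free operators are treated in \cite{PvH}, and \cite{BKNPW} gives a simple proof that the free edge is at most $\rho_+$.

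\medskip
\noindent\underline{\emph{Gaussian comparison:}}
For positive semi-definite $A_1,\dots,A_l$ and GUE factors, Collins and Yamagishi \cite{CY} derived the upper bound from the Sudakov--Fernique inequality. Stojnic \cite{Sto0} treated the matching lower bound in the real semi-definite model, through interpolation and the analysis of two coupled replicas. The proof in \cite{Sto} reduces the indefinite and asymmetric scenarios to \cite{Sto0} by Slepian's lemma.

We keep two elementary steps from these papers. They are the parametrization of a unit vector by a frame and a density matrix, and the minimax passage to Lehner's formula (\cite[Lemma 3.2 and Proposition 3.3]{CY}; see also \cite{Kun}). Both are written out here. Everything between them, including the input from \cite{Sto0}, is replaced by the recursion.

\medskip
\noindent\underline{\emph{Spherical spin glasses:}}
The idea behind the recursion comes from spin glass theory. A spherical Gaussian model restricted to a band is a model of the same kind, a fact used extensively by Subag \cite{Sub}. Huang and Sellke pass repeatedly to bands aligned with the current external field \cite[Section 6]{HS2}, in the spirit of Bolthausen's iteration \cite{Bol}. They also determine the ground state of the multi-species spherical Sherrington--Kirkpatrick model \cite[Lemma 3.4 and Appendix B]{HS1}. That result is the counterpart, on a product of spheres, of our Theorems~\ref{thm:frame} and~\ref{thm:twoframes}. Revealing one row and rotating the remaining coordinates is also the basic step of Trotter's tridiagonalization \cite{Tro}.

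Our observation is that on frames one scalar overlap $cI$, kept the same at every step, closes the recursion for arbitrary non-commuting coefficients.

\subsection{Our contributions}

\begin{itemize}
\item \emph{Symmetric scenario.} We prove \eqref{eq:goal} for all symmetric coefficients (Theorems~\ref{thm:frame} and~\ref{thm:main}). Definiteness plays no role in the argument.
\item \emph{Finite dimensions.} For $n\ge4k$, the symmetric bound holds with error at most $6\|\sum_iA_i^2\|^{1/2}\sqrt{k/n}$ (Corollary~\ref{cor:finite}).
\item \emph{Asymmetric scenarios.} We recover the centered bounds \cite[Corollaries 1 and 2]{Sto}, the deformed centered bound \cite[Theorem 6]{Sto}, and the non-centered bound for square $G_i$ \cite[Theorem 8]{Sto}. See Section~\ref{sec:asym}.
\end{itemize}
Like those of \cite{Sto}, our bounds are one-sided. The intermediate comparison inequalities of that paper are bypassed, and we do not reprove them.

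\section{Symmetric indefinite scenario}\label{sec:sym}

It costs nothing to treat a slightly larger model, which will also cover the non-centered asymmetric scenario. For a symmetric $C_0\in\mR^{k\times k}$ and arbitrary $C_1,\dots,C_l\in\mR^{k\times k}$, let
\begin{equation}\label{eq:K}
K=C_0\otimes I+\frac1{\sqrt n}\sum_i\big(C_i\otimes G_i+C_i^T\otimes G_i^T\big),\qquad
\eta(Q)=\sum_i\big(C_iQC_i^T+C_i^TQC_i\big).
\end{equation}
The map $\eta$ preserves the semi-definite order, and $\tr(S\eta(Q))=\tr(\eta(S)Q)$. The choice $C_0=A_0$, $C_i=A_i/\sqrt2$ gives $K=H$ and $\eta(Q)=\sum_iA_iQA_i$.

\subsection{From Kronecker--Gaussians to plain Gaussians}

Fix $S\in\cD_k$. For $X\in\cV_{n,k}$, let $x=\vect(XS^{1/2})$ be the unit vector obtained by stacking the columns of $XS^{1/2}$. The identity
\begin{equation}\label{eq:vec}
\vect(\bar Y)^T(C\otimes G)\vect(\bar X)=\tr(\bar Y^TG\bar XC^T)
\end{equation}
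gives
\begin{equation}\label{eq:test}
\lmax(K)\ge x^TKx=\tr(C_0S)+\frac2{\sqrt n}\sum_i\tr(X^TG_iXF_i),\qquad F_i=S^{1/2}C_i^TS^{1/2}.
\end{equation}
It remains to maximize the last sum over $X$.

\subsection{Lower-bounding the largest eigenvalue via a recursion}

\subsubsection{Determining the recursion}

\begin{theorem}\label{thm:frame}
For arbitrary fixed $F_1,\dots,F_l\in\mR^{k\times k}$, put
\[
q(X)=\sum_i\tr(X^TG_iXF_i),\qquad \Sigma=\sum_i\big(F_i^TF_i+F_iF_i^T\big),\qquad\gamma=\tr\sqrt\Sigma .
\]
Then
\[
\liminf_{n\to\infty}\frac1{\sqrt n}\,\mE\max_{X\in\cV_{n,k}}q(X)\ge\gamma .
\]
\end{theorem}

\begin{proof}
Fix $c,s\in(0,1)$ with $c^2+s^2=1$. For $n\ge2k$ and $U\in\cV_{n,k}$, define
\[
\cB(U)=\{X\in\cV_{n,k}:U^TX=cI\},\qquad v_n=\mE\max_{X\in\cB(U)}q(X).
\]
For orthogonal $O$, the family $(O^TG_iO)_i$ has the same law as $(G_i)_i$. Hence $v_n$ does not depend on $U$. Also $v_n\ge0$, because each $q(X)$ has mean zero.

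Let $n\ge3k$, and take for $U$ the first $k$ coordinate vectors. Split the elements of $\cB(U)$ and the matrices $G_i$ accordingly:
\[
X=\begin{bmatrix}cI\\ sX'\end{bmatrix},\qquad
G_i=\begin{bmatrix}a_i&b_i^T\\ d_i&G_i'\end{bmatrix},
\]
where $X'$ ranges over all of $\cV_{n-k,k}$. Let $q'$ be the form $q$ built from the $G_i'$. Multiplying out,
\begin{equation}\label{eq:split}
q(X)=c^2\sum_i\tr(a_iF_i)+cs\,\langle W,X'\rangle+s^2q'(X'),\qquad W=\sum_i\big(d_iF_i+b_iF_i^T\big).
\end{equation}
The first term has mean zero, and $W$ is independent of $q'$.

Condition on $W$ and take a polar decomposition $W=U'\sqrt{W^TW}$ with $U'\in\cV_{n-k,k}$. Restrict $X'$ to $\cB(U')$. On this set $\langle W,X'\rangle$ has the constant value $c\|W\|_*$, and the maximum of $q'$ has conditional expectation $v_{n-k}$. With $w_n=\mE\|W\|_*$, we obtain
\begin{equation}\label{eq:rec}
\boxed{\,v_n\ge c^2s\,w_n+s^2v_{n-k}.\,}
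\end{equation}

The $n-k$ rows of $W$ are independent $N(0,\Sigma)$ vectors. The law of large numbers gives $W^TW/n\to\Sigma$ in probability, so $\liminf w_n/\sqrt n\ge\gamma$ by Fatou's lemma. Apply \eqref{eq:rec} a fixed number $r$ of times and discard $v_{n-rk}\ge0$. This yields
\[
\liminf_{n\to\infty}\frac{v_n}{\sqrt n}\ge c^2s\gamma\,\big(1+s^2+\dots+s^{2(r-1)}\big)=s(1-s^{2r})\gamma .
\]
Since $\mE\max_{\cV_{n,k}}q\ge v_n$, the claim follows on letting $r\to\infty$ and then $s\to1$.
\end{proof}

\subsubsection{Recovering Lehner's formula}

\begin{theorem}\label{thm:main}
For $K$ and $\eta$ as in \eqref{eq:K}, with fixed coefficients,
\[
\liminf_{n\to\infty}\mE\lmax(K)\ \ge\ \max_{S\in\cD_k}\big(\tr(C_0S)+2f(S,\eta(S))\big)\ \ge\ \inf_{Z\succ0}\lmax\big(C_0+Z+\eta(Z^{-1})\big).
\]
In particular, \eqref{eq:goal} holds for all symmetric $A_0,\dots,A_l$.
\end{theorem}

\begin{proof}
For the $F_i$ in \eqref{eq:test} we have $\Sigma=S^{1/2}\eta(S)S^{1/2}$, so $\gamma=f(S,\eta(S))$. Theorem~\ref{thm:frame} therefore gives the first inequality. Next, the function
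\[
g(S,Z)=\tr(C_0S)+\tr(SZ)+\tr(\eta(S)Z^{-1})=\tr\Big(S\big(C_0+Z+\eta(Z^{-1})\big)\Big)
\]
is affine in $S\in\cD_k$ and convex in $Z\succ0$. By \eqref{eq:amgm} and the minimax theorem, the middle term is at least $\sup_S\inf_Zg=\inf_Z\max_Sg$, which is the last term.

Taking $C_0=A_0$ and $C_i=A_i/\sqrt2$ gives the first half of \eqref{eq:goal}. Changing the signs of $A_0,\dots,A_l$ and $Z$ gives the second half.
\end{proof}

This completes the proof of the main result.

\subsubsection{Finite dimensions}

The recursion holds for finite $n$, so it also gives a rate. The next corollary is not used elsewhere in the paper.

\begin{corollary}\label{cor:finite}
Let $H$ be as in \eqref{eq:H} and let $\sigma=\|\sum_iA_i^2\|^{1/2}$. For all $k$, $l$ and $n\ge4k$,
\[
\mE\lmax(H)\ge\rho_+-6\sigma\sqrt{k/n}.
\]
\end{corollary}

\begin{proof}
We first bound $w_j$ for $3k\le j\le n$. In an eigenbasis of $\Sigma$, the columns of $W$ are distributed as $\gamma_1g_1,\dots,\gamma_kg_k$. Here the $\gamma_p$ are the eigenvalues of $\sqrt\Sigma$, and the $g_p\in\mR^{j-k}$ are independent standard normal vectors. Pair $W$ with the Gram--Schmidt frame of $g_1,\dots,g_k$. A chi variable satisfies $\mE\chi_d\ge\sqrt{d-1}$ by the Poincar\'e inequality, so
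\[
w_j\ge\sum_{p=1}^k\gamma_p\,\mE\chi_{j-k-p+1}\ge\gamma\sqrt{j-2k}\ge\gamma\,\frac{j-2k}{\sqrt n}.
\]
Take $c^2=\sqrt{k/n}\le\frac12$. We claim that
\[
v_j\ge s\gamma\,\frac{j-k-k/c^2}{\sqrt n},\qquad 2k\le j\le n.
\]
For $j<3k$ the right side is not positive. For larger $j$ the claim follows from \eqref{eq:rec} by induction, because $c^2(j-2k)+s^2(j-2k-k/c^2)=j-k-k/c^2$. At $j=n$ we get
\[
v_n/\sqrt n\ge s(1-c^4-c^2)\gamma\ge(1-c^2)(1-2c^2)\gamma\ge(1-3c^2)\gamma .
\]
For the $F_i$ in \eqref{eq:test}, Cauchy--Schwarz gives $\gamma=\|\eta(S)^{1/2}S^{1/2}\|_*\le\sqrt{\tr\eta(S)}\le\sigma$. Hence $\mE\lmax(H)\ge\tr(A_0S)+2f(S,\eta(S))-6\sigma c^2$ for every $S\in\cD_k$. Now use the second inequality of Theorem~\ref{thm:main}.
\end{proof}

\section{Asymmetric scenario}\label{sec:asym}

From now on, $A_0,\dots,A_l\in\mR^{k_1\times k_2}$ are arbitrary fixed matrices, $G_i\in\mR^{m\times n}$, and $m,n\to\infty$ with $m/n\to\alpha\in[0,\infty)$. We consider
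\begin{equation}\label{eq:Hasym}
H=A_0\otimes I+\frac1{\sqrt n}\sum_iA_i\otimes G_i .
\end{equation}
As in \cite{Sto}, the first term is present only when $m=n$.

\subsection{The recursion for two frames}

\begin{theorem}\label{thm:twoframes}
For arbitrary fixed $F_1,\dots,F_l\in\mR^{k_2\times k_1}$, let $\xi$ be the maximum of $q(Y,X)=\sum_i\tr(Y^TG_iXF_i)$ over $Y\in\cV_{m,k_1}$ and $X\in\cV_{n,k_2}$. Then
\[
\liminf_{n\to\infty}\frac{\mE\xi}{\sqrt n}\ \ge\ \gamma:=\sqrt\alpha\,\tr\sqrt{\sum_iF_i^TF_i}+\tr\sqrt{\sum_iF_iF_i^T}.
\]
\end{theorem}

\begin{proof}
With $c,s$ as before, let $v_{m,n}\ge0$ be the expected maximum of $q$ over $\cB(U_Y)\times\cB(U_X)$. The law of $(G_i)_i$ is invariant under separate left and right rotations. So $v_{m,n}$ does not depend on $U_Y\in\cV_{m,k_1}$ or $U_X\in\cV_{n,k_2}$. Take coordinate frames and split $Y$, $X$ and $G_i$ as before, now with $a_i\in\mR^{k_1\times k_2}$. In place of \eqref{eq:split} we have
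\[
q(Y,X)=c^2\sum_i\tr(a_iF_i)+cs\,\langle W_Y,Y'\rangle+cs\,\langle W_X,X'\rangle+s^2q'(Y',X'),
\]
where $W_Y=\sum_id_iF_i$ and $W_X=\sum_ib_iF_i^T$. The pair $(W_Y,W_X)$ is independent of $q'$. Condition on it, let $U_Y'$ and $U_X'$ be the polar frames, and restrict $(Y',X')$ to $\cB(U_Y')\times\cB(U_X')$. For $m\ge3k_1$ and $n\ge3k_2$ this gives
\[
v_{m,n}\ge c^2s\,\mE\big(\|W_Y\|_*+\|W_X\|_*\big)+s^2v_{m-k_1,n-k_2}.
\]
In probability, $W_Y^TW_Y/n\to\alpha\sum_iF_i^TF_i$ and $W_X^TW_X/n\to\sum_iF_iF_i^T$. Fatou's lemma and $r$ iterations give $\liminf v_{m,n}/\sqrt n\ge s(1-s^{2r})\gamma$. Let $r\to\infty$ and then $s\to1$.
\end{proof}

\subsection{Lower-bounding the top edge}

\subsubsection{Centered scenario ($A_0=0$)}

For $S=(S_X,S_Y)\in\cD_{k_2}\times\cD_{k_1}$, set
\[
\Phi(S)=\sqrt\alpha\,f\Big(S_Y,\sum_iA_iS_XA_i^T\Big)+f\Big(S_X,\sum_iA_i^TS_YA_i\Big).
\]
For a pair $Z=(Z_X,Z_Y)$ of positive definite matrices of sizes $k_2$ and $k_1$, set
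\[
P_X=Z_X+\alpha\sum_iA_i^TZ_Y^{-1}A_i,\qquad P_Y=Z_Y+\sum_iA_iZ_X^{-1}A_i^T,\qquad
g(S,Z)=\frac{\tr(S_XP_X)+\tr(S_YP_Y)}2 .
\]
The function $g$ is nonnegative, affine in $S$ and convex in $Z$. Applying \eqref{eq:amgm} once to $Z_X$ and once to $Z_Y$ gives
\begin{equation}\label{eq:Phi}
\inf_Zg(S,Z)\le\Phi(S).
\end{equation}

\begin{corollary}\label{cor:centered}
For $H$ as in \eqref{eq:Hasym} with $A_0=0$,
\[
\liminf_{n\to\infty}\mE\|H\|\ \ge\ \max_S\Phi(S)\ \ge\ \frac12\inf_{Z_X,Z_Y\succ0}\big(\lmax(P_X)+\lmax(P_Y)\big).
\]
\end{corollary}

\begin{proof}
Fix $S$ and put $F_i=S_X^{1/2}A_i^TS_Y^{1/2}$. By \eqref{eq:vec}, the unit vectors $x=\vect(XS_X^{1/2})$ and $y=\vect(YS_Y^{1/2})$ satisfy $y^THx=q(Y,X)/\sqrt n$. Thus $\|H\|\ge\xi/\sqrt n$, and Theorem~\ref{thm:twoframes} applies with $\gamma=\Phi(S)$. The second inequality follows from \eqref{eq:Phi} and the minimax theorem.
\end{proof}

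\begin{remark}
The two terms in the ``interlaced decoupling'' of \cite{Sto} come from the two off-diagonal blocks $d_i$ and $b_i^T$ of $G_i$.
\end{remark}

\subsubsection{Deformed centered scenario}

Let $A_D\in\mR^{k_2\times k_2}$ be symmetric, and let $J=[\lmin(A_D),\lmax(A_D)]$. This interval is the range of $\tr(A_DS_X)$, the variable called $c_D$ in \cite{Sto}. Define
\[
\zeta(t)=\inf_{Z_X,Z_Y\succ0,\ \theta\in\mR}\Big(\lmax\big(\theta A_D+\tfrac12P_X\big)+\tfrac12\lmax(P_Y)-\theta t\Big),\qquad
\rho_D=\sup_{t\in J}\big(t+\zeta(t)^2\big).
\]

\begin{corollary}\label{cor:deformed}
Let $H$ be as in \eqref{eq:Hasym} with $A_0=0$, and let $\Lambda=\lmax(A_D\otimes I+H^TH)$. Then, with $u_+=\max(u,0)$,
\[
\liminf_{n\to\infty}\mE\Lambda\ge\rho_D\qquad\text{and}\qquad\liminf_{n\to\infty}\mE\sqrt{\Lambda_+}\ge\sqrt{(\rho_D)_+}.
\]
\end{corollary}

\begin{proof}
Let $t\in J$. We have
\[
\zeta(t)=\inf_{Z,\theta}\max_S\big(g(S,Z)+\theta(\tr(A_DS_X)-t)\big).
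\]
Choosing $S$ with $\tr(A_DS_X)=t$ shows that $\zeta(t)\ge0$. Now exchange the infimum and the maximum. The infimum over $\theta$ is $-\infty$ unless $\tr(A_DS_X)=t$, so \eqref{eq:Phi} gives $\zeta(t)\le\max\{\Phi(S):\tr(A_DS_X)=t\}$. Therefore
\[
\rho_D\le\max_S\big(\tr(A_DS_X)+\Phi(S)^2\big).
\]
Fix a maximizing $S$. Take $F_i$, $x$ and $y$ as in the preceding proof, with frames that attain $\xi$. Then
\[
\Lambda\ge x^T(A_D\otimes I)x+(y^THx)^2=\tr(A_DS_X)+\xi^2/n .
\]
As a function of $(G_i)_i$, the variable $\xi$ is Lipschitz with constant $(\sum_i\langle F_i,F_i\rangle)^{1/2}$, so its variance is bounded. Theorem~\ref{thm:twoframes} and Chebyshev's inequality give $\mP(\xi/\sqrt n\ge\Phi(S)-\epsilon)\to1$ for every $\epsilon>0$. As $\Phi(S)\ge0$, we get $\mP(\Lambda\ge\rho_D-\epsilon)\to1$ for every $\epsilon>0$. Both claims follow, since $\Lambda\ge\lmin(A_D)$ always holds.
\end{proof}

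The positive parts only ensure that the square roots in \cite[Theorem 6]{Sto} are defined for every $A_D$.

\subsubsection{Non-centered scenario ($A_0\ne0$)}

Call a pair of symmetric matrices $(Z_X,Z_Y)$ \emph{admissible} if
\[
\hat Z=\begin{bmatrix}Z_Y&-A_0\\-A_0^T&Z_X\end{bmatrix}\succ0 .
\]
For such a pair, put
\[
\hat P_X=Z_X+\sum_iA_i^T\big(Z_Y-A_0Z_X^{-1}A_0^T\big)^{-1}A_i,\qquad
\hat P_Y=Z_Y+\sum_iA_i\big(Z_X-A_0^TZ_Y^{-1}A_0\big)^{-1}A_i^T .
\]

\begin{corollary}\label{cor:noncentered}
For $H$ as in \eqref{eq:Hasym} with $m=n$ and any $A_0$,
\[
\liminf_{n\to\infty}\mE\|H\|\ge\frac12\inf_{(Z_X,Z_Y)\ \mathrm{admissible}}\big(\lmax(\hat P_X)+\lmax(\hat P_Y)\big).
\]
\end{corollary}

\begin{proof}
In \eqref{eq:K}, take $k=k_1+k_2$ and
\[
C_0=\begin{bmatrix}0&A_0\\A_0^T&0\end{bmatrix},\qquad C_i=\begin{bmatrix}0&A_i\\0&0\end{bmatrix}.
\]
Then
\[
K=\begin{bmatrix}0&H\\H^T&0\end{bmatrix},\qquad\lmax(K)=\|H\|,\qquad
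\eta(Q)=\diag\Big(\sum_iA_iQ_{22}A_i^T,\ \sum_iA_i^TQ_{11}A_i\Big).
\]
Given any $Z\succ0$ of size $k$, let $t=\lmax(C_0+Z+\eta(Z^{-1}))$. Define $Z_X$ and $Z_Y$ by $\diag(Z_Y,Z_X)=tI-\eta(Z^{-1})$. Then $\hat Z=tI-\eta(Z^{-1})-C_0\succeq Z$, so the pair is admissible and $\hat Z^{-1}\preceq Z^{-1}$. The diagonal blocks of $\hat Z^{-1}$ are the inverses of the two Schur complements. Hence
\[
\diag(\hat P_Y,\hat P_X)=\diag(Z_Y,Z_X)+\eta(\hat Z^{-1})\preceq\diag(Z_Y,Z_X)+\eta(Z^{-1})=tI .
\]
The right side of the claim is therefore at most $\inf_{Z\succ0}\lmax(C_0+Z+\eta(Z^{-1}))$, and Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}
The statement of \cite[Theorem 8]{Sto} displays only the constraints $Z_X,Z_Y\succeq0$. The semi-definite program that follows it also requires the Schur complements to be positive semi-definite. Shrinking the domain can only raise an infimum, so Corollary~\ref{cor:noncentered} implies the bound under either reading.
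\end{remark}

\section{Conclusion}

The four edge bounds of \cite{Sto} follow from the recursion \eqref{eq:rec} and its two-frame version. The coefficients enter these recursions only through the covariance of a row of the linear term. This is why semi-definite, indefinite and asymmetric coefficients need no separate treatment. The argument works by restricting a maximum, so it says nothing about the matching upper bounds.

\end{document}
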